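\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Fe}{F_{\mathrm{ev}}}
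\newcommand{\mout}{\vec m_{\mathrm{out}}}

\title{Learning Noisy One-Hidden-Layer ReLU Networks via Squared Labels:\\
An Algorithm and a Matching SQ Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning an arbitrary linear combination of $k$ ReLUs to error $\eps$ under the standard Gaussian on $\R^d$, when the labels carry independent noise of scale $\sigma$. Diakonikolas and Kane solved this problem with complexity $(dk/\eps)^{O(k)}$ for bounded $\sigma$, and correlational queries cannot avoid the factor $d^{\Omega(k)}$. We remove this factor while keeping the exponent of $1/\eps$ linear in $k$: our algorithm has complexity $k^{O(k^3)}\,\poly(d,1+\sigma)\,\eps^{-O(k)}$. We also prove a matching lower bound against all Statistical Query (SQ) algorithms. If an SQ learner has complexity $f(k)\,d^{\alpha_1}\eps^{-\alpha_2}(1+\sigma)^{\alpha_3}$, then $\alpha_1\alpha_2\alpha_3=\Omega(k)$. Even for $\sigma=1$, no SQ learner has complexity $f(k)\,\poly(d/\eps)$, whatever the function $f$. The algorithm uses only degree-two moments of the squared label in the directions that it has not yet found. The square of the network has $k^2$ terms, and the main step of the analysis extracts from it a sum of $k$ terms that cannot cancel.
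\end{abstract}

\section{Introduction}

One-hidden-layer ReLU networks with Gaussian inputs are a standard test case in the study of efficient learning of neural networks. Such a network is a function
\begin{equation}\label{eq:net}
F(x)=\sum_{i=1}^k w_i\,\relu(v_i\cdot x),\qquad \|v_i\|_2=1,\qquad \sum_{i=1}^k|w_i|\le 1,
\end{equation}
where $\relu(t)=\max\{0,t\}$. The learner receives samples $(X,Y)$ with $X\sim N(0,I_d)$ and $Y=F(X)+\xi$, and must approximate $F$ in $L_2$. The weights may have either sign, and the $v_i$ need not be separated or linearly independent. We say that $\xi$ is \emph{noise of scale $\sigma$} if it is independent of $X$ and satisfies $\E[\xi]=0$ and $\E[\xi^4]\le 3\sigma^4$. The basic example is $N(0,\sigma^2)$.

Diakonikolas and Kane~\cite{DK23} gave a learner of complexity $(dk/\eps)^{O(k)}$ and observed that it tolerates zero-mean label noise. Their learner only correlates the label with functions of $X$. That is, it is a Correlational Statistical Query (CSQ) algorithm, and every such algorithm has complexity $d^{\Omega(k)}$~\cite{DKKZ20}. Their paper ends by pointing out that little was known outside this class. The one algorithm with a fixed exponent of $d$ took time exponential in $1/\eps$~\cite{CKM21}, yet nothing ruled out a fully polynomial learner. How much can be gained by using the labels nonlinearly?

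\paragraph{Our Results.}
For noisy labels, we show that $k$ can be removed from the exponent of $d$, and that in the SQ model it cannot be removed from all the exponents at once.

\begin{theorem}[Main Algorithmic Result]\label{thm:alg}
Let $k\ge2$, let $F$ be as in \eqref{eq:net}, and let $\xi$ be noise of scale $\sigma\ge 0$ with unknown distribution. There is an algorithm that, given $k$, $\sigma$, $\eps\in(0,1)$ and
\[
N=k^{O(k^3)}\,d^2\,(1+\sigma)^4\,\eps^{-O(k)}
\]
samples $(X,F(X)+\xi)$, runs in time $\poly(N)$ and with probability at least $9/10$ outputs a function $\tilde F$ with $\|\tilde F-F\|_2\le\eps$. It can be implemented as an SQ algorithm of cost $\poly(N)$.
\end{theorem}

Here the \emph{cost} of an SQ algorithm is its number of queries divided by its tolerance.

\begin{theorem}[SQ Lower Bound]\label{thm:lb}
Let $n_1,n_2,n_3$ be positive integers and let $k\ge160\,n_1n_2n_3$. There is $c=c(n_1,n_2,n_3)>0$ such that the following holds for all $d\ge3$, $\eps\in(0,1)$ and $\sigma>0$. An SQ algorithm that learns every network \eqref{eq:net} to error $\eps$ with probability $2/3$, under label noise $N(0,\sigma^2)$, has cost at least
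\[
c\cdot\min\big\{d^{\,n_1},\ \eps^{-n_2},\ (\sigma/\eps)^{n_3}\big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:tradeoff}
Fix $k$, and let $\alpha_1,\alpha_2,\alpha_3$ be positive integers.
\begin{enumerate}
\item If an SQ learner has cost $O_k(d^{\alpha_1}\eps^{-\alpha_2}(1+\sigma)^{\alpha_3})$ for all $d,\eps,\sigma$, then $\alpha_1\alpha_2\alpha_3=\Omega(k)$.
\item If an SQ learner for $\sigma=1$ has cost $O_k(d^{\alpha_1}\eps^{-\alpha_2})$, then $\alpha_1\alpha_2^2=\Omega(k)$. The same holds for $\sigma=\sqrt\eps$.
\end{enumerate}
\end{corollary}

By the first part, the exponent $O(k)$ in Theorem~\ref{thm:alg} is optimal, up to a constant factor, among SQ algorithms that are polynomial of fixed degree in the dimension and the noise scale. By the second part, no SQ learner has cost $f(k)\,\poly(d/\eps)$ under standard Gaussian label noise. The hard networks have no biases and depend on three directions, one of which may be revealed to the learner.

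These results have three limitations. The factor $k^{O(k^3)}$ means that Theorem~\ref{thm:alg} improves on~\cite{DK23} only when $d$ is large compared with $k$. The hypothesis is improper: it is a linear function plus a piecewise constant function of fewer than $2k$ coordinates. Finally, the lower bound needs noise larger than the target error, so it says nothing about exact labels.

\paragraph{Comparison to Prior Work.}
Polynomial time for each constant $k$ was first achieved in~\cite{CDGKM23}. The exponent was lowered to $O(k^2)$ in~\cite{CN23} and to $O(k)$ in~\cite{DK23}. All three are CSQ algorithms. Chen, Klivans and Meka~\cite{CKM21} obtained a fixed exponent of $d$, with exponential dependence on $1/\eps$, by filtering on the labels. The work~\cite{DIKR25} extended this to homogeneous Lipschitz functions of few directions. Positive combinations of ReLUs are now learnable in fully polynomial time~\cite{DDWZ26,Zhe26}.

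The closest upper bound is that of~\cite{Neg26}, which learns networks with $r\ge1$ negative weights from \emph{exact} labels in time $2^{O(r^3)}\eps^{-O(r^2)}\poly(dk)$. For arbitrary signs this is $2^{O(k^3)}\eps^{-O(k^2)}\poly(d)$. Theorem~\ref{thm:alg} lowers the exponent from quadratic to linear and allows noise.

The lower bounds of~\cite{DKKZ20,GGJKK20} are for correlational queries. By Theorem~\ref{thm:alg}, the bound $d^{\Omega(k)}$ does not extend to general queries under independent noise. Hardness beyond CSQ was known for two hidden layers~\cite{CGKM22}, for one hidden layer with biases, noise and width polynomial in $d$~\cite{LZZ25}, and for specially designed single-index and multi-index models~\cite{DPLB24,DIKR25}. None of these covers bias-free networks of constant width. Such networks always have a nonzero degree-two signal in the unknown directions~\cite{DIKR25,DLB25}, so exact moment matching cannot give a lower bound. Both of our theorems concern how small that signal can be.

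\paragraph{Our Techniques.}
The outer loop of the algorithm follows~\cite{CKM21,DIKR25,DLB25}. It maintains a subspace $W$, writes $x=(z,y)$ with $z\in W$ and $y\in W^\perp$, conditions $z$ on a small cube, and looks for a new direction in a second-moment matrix. Our matrix is $\E[Y^2(yy^\top-I)\mid z]$, which independent noise does not bias. The task is to show that if all these matrices have norm at most $\eps^{Ck}$, then the nonlinear part of $F$ barely depends on $y$.

We study the trace $T(\lambda)$ of the matrix at $\lambda z$. An idea that we take from~\cite{DK23} is that a sum of $k$ terms is controlled by $O(k)$ of its Taylor coefficients, however close together the terms are. It does not apply directly, because $T$ has one term for each \emph{pair} of neurons. We choose a scale $\lambda$ at which, for each pair of hyperplanes passing near the origin of $W^\perp$, the intersection is either very near the origin or very far from it. Pairs of the first kind contribute an odd analytic function to $T'$, and pairs of the second kind contribute an even one. Analytic continuation separates the two, and the even part collapses to $k$ terms. Interpolating these terms recovers a quantity that is close to a sum of squares. Its smallness forces a transport norm of the network to grow by a fixed power of the ratio between scales. That norm is bounded, so it must have been small at the start.

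For the lower bound we use the hidden-subspace method of~\cite{DKS17} and, as in~\cite{DKKZ20}, a planar function with rotational symmetry. Symmetry cannot remove the radial moments of $F^2$. They do vanish for $F=z\,G_*(y)$ when $G_*$ depends only on the angle of $y\in\R^2$. A sum of sign functions has this property, but is not a ReLU network. We replace the signs by ramps, and use the implicit function theorem to cancel the resulting error to any prescribed order. The three factors in the width $n_1n_2n_3$ pay for the order of the symmetry, the order of the cancellation, and the number of powers of the label that are treated.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For functions, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the standard Gaussian measure. Outside Section~\ref{sec:lb}, constants in $O(\cdot)$ are absolute unless indicated, and $k\ge2$. Running times count arithmetic operations on reals, with eigendecomposition as a polynomial-time primitive.

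Let $g$ be the density of $Z\sim N(0,1)$, and let $\Psi(t)=2\int_0^tg=\E[\sgn(t+Z)]$. The function $\E|t+Z|=t\Psi(t)+2g(t)$ has derivative $\Psi$. Both $g$ and $\Psi$ are entire. On the double sector $|\mathrm{Im}\,t|\le|\mathrm{Re}\,t|/2$ they satisfy
\begin{equation}\label{eq:sector}
|g(t)|\le e^{-3|t|^2/10},\qquad |\Psi(t)|=O(1).
\end{equation}

\paragraph{Statistical Queries and Hermite Analysis.}
An SQ algorithm~\cite{Kea98} with tolerance $\tau\in(0,1]$ adaptively submits functions $\varphi:\R^d\times\R\to[-1,1]$. For each one it receives an arbitrary number within $\tau$ of $\E[\varphi(X,Y)]$. If it makes at most $M\ge1$ queries, its cost is $M/\tau$. The following is a form of the standard correlation bound for hidden subspaces~\cite{DKS17,DKKZ20}.

\begin{fact}\label{fact:hidden}
Let $U$ be a uniformly random $2\times n$ matrix with orthonormal rows. If $f:\R^2\to\R$ is orthogonal to all polynomials of degree less than $N$, then every $\varphi:\R^n\to\R$ satisfies
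$\E_U|\langle\varphi,f\circ U\rangle|\le O_N(n^{-N/4})\,\|\varphi\|_2\|f\|_2$.
\end{fact}
\begin{proof}
Let $f_j$ be the order-$j$ tensor of normalized Hermite coefficients of $f$. Then
\[
|\langle f\circ U,f\circ U'\rangle|=\Big|\sum_{j\ge N}\langle f_j,(UU'^\top)^{\otimes j}f_j\rangle\Big|\le\|UU'^\top\|^N\|f\|_2^2 .
\]
For independent $U,U'$, the mean of the right side is $O_N(n^{-N/2})\|f\|_2^2$. This bounds $\|\E_U[s(U)\,f\circ U]\|_2^2$ for any signs $s(U)$. Now apply Cauchy--Schwarz.
\end{proof}

\paragraph{Two Facts from Analysis.}
The first is a case of the two-constants theorem~\cite[Section 4.3]{Ran95}.

\begin{fact}\label{fact:two}
There is an absolute $\kappa>0$ with the following property. If $H$ is holomorphic with $|H|\le M$ on $|\lambda|<2$, and $|H|\le M\eta$ on $[1/2,1]$ for some $\eta\le1$, then $|H|\le M\eta^\kappa$ on $|\lambda|\le1$.
\end{fact}

Call $f$ \emph{homogeneous} if $f(tp)=|t|f(p)$ for all real $t$. The second fact follows from McShane's extension formula $p\mapsto\inf_q(f(q)+L\|p-q\|)$.

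\begin{fact}\label{fact:ext}
A homogeneous $L$-Lipschitz function on a union of lines through the origin extends to a homogeneous $L$-Lipschitz function on the whole space.
\end{fact}

\section{Technical Results}\label{sec:tech}

Fixing $z$ turns the even part of $F$ into a network with biases in the variable $y$. This section concerns such networks.

\begin{definition}[Slice]
A \emph{slice} consists of masses $m_i\in\R$ with $\sum_i|m_i|\le1$, offsets $a_i\in\R$, and pairwise non-parallel unit vectors $b_i\in\R^n$, for $i\in[k]$. With $y\sim N(0,I_n)$, we set
\[
G_\lambda(y)=\sum_{i=1}^km_i\,|b_i\cdot y-\lambda a_i|,\qquad T(\lambda)=\E\big[G_\lambda(y)^2(\|y\|^2-n)\big].
\]
For $i\neq j$, let $\rho_{ij}=b_i\cdot b_j$, $s_{ij}=(1-\rho_{ij}^2)^{1/2}$ and $c_{ij}=(a_j-\rho_{ij}a_i)/s_{ij}$.
\end{definition}

\begin{proposition}[Key Technical Result]\label{prop:key}
There is an absolute integer $C\ge 7$ with the following property. Let $\eps\le k^{-Ck^2}$, and consider a slice with $\sum_i|m_ia_i|\le1/\eps$. If $T(\lambda)\le\eps^{Ck}$ and $|T'(\lambda)|\le\eps^{Ck}$ for all $\lambda\in[\eps^C,1]$, then $\Var[G_1(y)]\le\eps^2$.
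\end{proposition}

\subsection{The Radial Moment and a Transport Norm}

\begin{lemma}\label{lem:formula}
Let $S_{ij}=\E[\sgn(b_i\cdot y-a_i)\,\sgn(b_j\cdot y-a_j)]$. Then $\partial S_{ij}/\partial a_i=2g(a_i)\Psi(c_{ij})$, and
\begin{align}
T(1)&=2\sum_im_i^2+\sum_{i\ne j}m_im_j\Big[2\rho_{ij}S_{ij}+4g(a_i)\big((a_j-\rho_{ij}a_i)\Psi(c_{ij})+2s_{ij}g(c_{ij})\big)\Big],\label{eq:T}\\
\frac{T'(\lambda)}4&=\sum_{i\ne j}m_im_j\,g(\lambda a_i)\Big[\big(2\rho_{ij}a_i+(1-\lambda^2a_i^2)(a_j-\rho_{ij}a_i)\big)\Psi(\lambda c_{ij})-2\lambda a_i^2s_{ij}g(\lambda c_{ij})\Big],\label{eq:Tprime}
\end{align}
where the sums are over ordered pairs.
\end{lemma}
\begin{proof}
Given $b_i\cdot y=a_i$, the variable $b_j\cdot y-a_j$ has the law of $s_{ij}(Z-c_{ij})$. This gives the derivative of $S_{ij}$. Gaussian integration by parts gives $T(1)=\E[2\|\nabla G_1\|^2+2G_1\Delta G_1]$, where $\Delta G_1=2\sum_im_i\delta_0(b_i\cdot y-a_i)$ as a distribution. The same conditional law then yields \eqref{eq:T}. To obtain \eqref{eq:Tprime}, replace each $a_i$ by $\lambda a_i$ in \eqref{eq:T} and differentiate.
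\end{proof}

Let $\cF$ be the set of homogeneous $1$-Lipschitz functions $f:\R\times\R^n\to\R$ with $f(1,0)=0$. Every such function satisfies $|f(a,b)|\le\|b\|$. For $R>0$ define
\[
\cN(R)=\sup_{f\in\cF}\ \sum_im_i\,f(a_i,Rb_i).
\]
This measures how far the neurons are from cancelling at distance $R$ from the origin.

\begin{lemma}\label{lem:norm}
The function $\cN$ is nondecreasing, $\cN(1)\ge\Var[G_1]^{1/2}$, and
\[
\cN(R)\le\sum_i|m_ia_i|+k^{O(1)}R\,\|G_0\|_2^{1/2}.
\]
\end{lemma}
\begin{proof}
If $f\in\cF$ and $0<t\le1$, then $(a,b)\mapsto f(a,tb)$ is in $\cF$. This proves monotonicity. If $\E[\psi]=0$ and $\|\psi\|_2=1$, then $f(a,b)=\E[\psi(y)|b\cdot y-a|]$ is in $\cF$. Taking $\psi$ proportional to $G_1-\E[G_1]$ proves the lower bound.

For the upper bound, note that $|f(a_i,Rb_i)-Rf(0,b_i)|\le|a_i|$. So it suffices to bound $\sum_im_if(0,b_i)$. Take independent $u,u'\sim N(0,I_n)$, and for $t\in\R/\pi\Z$ write
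\[
\gamma(t)=G_0(u\cos t+u'\sin t)=\sum_im_ir_i|\sin(t-t_i)|,\qquad r_i=\|(b_i\cdot u,\,b_i\cdot u')\|.
\]
We have $\min_\pm\|b_i\pm b_j\|\le\sqrt2s_{ij}$. Also, $r_ir_j|\sin(t_i-t_j)|/s_{ij}$ is the absolute determinant of a standard Gaussian $2\times2$ matrix, which has bounded density. By Markov's inequality and a union bound, some choice of $u,u'$ satisfies $\int|\gamma|=O(\|G_0\|_2)$ and, for all $i\neq j$,
\[
\Omega(1/k)\le r_i\le O(k),\qquad |r_i-r_j|\le O(k)\,s_{ij},\qquad |\sin(t_i-t_j)|\ge\Omega(k^{-4})\,s_{ij}.
\]
Hence $t_i\mapsto f(0,b_i)/r_i$ extends to a function $\phi$ on $\R/\pi\Z$ with supremum norm and Lipschitz constant $k^{O(1)}$. Smoothing at scale $\delta\le1$ gives $\phi_\delta$ with $|\phi-\phi_\delta|\le k^{O(1)}\delta$ and $|\phi_\delta''+\phi_\delta|\le k^{O(1)}/\delta$. Since $\gamma''+\gamma$ is the measure with mass $2m_ir_i$ at $t_i$,
\[
\sum_im_if(0,b_i)\le k^{O(1)}\delta+\frac12\int\gamma\,(\phi_\delta''+\phi_\delta)\le k^{O(1)}\big(\delta+\|G_0\|_2/\delta\big).
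\]
Optimize over $\delta$, using $\|G_0\|_2\le1$.
\end{proof}

\subsection{From $k^2$ Terms to $k$ Terms}

Let $\Gamma\ge100$. A slice is \emph{$\Gamma$-gapped} if none of the $k^2$ numbers $|a_i|$, $|c_{ij}|$ lies in $(1/\Gamma,\Gamma)$. In such a slice, call $i$ \emph{inner} if $|a_i|\le1/\Gamma$ and \emph{outer} otherwise. For inner $i$, let
\[
A_i=m_i\sum_{j:\,|c_{ij}|\ge\Gamma}m_j\rho_{ij}\,\sgn(c_{ij}),\qquad
B_i=m_i\sum_{j:\,|c_{ij}|\ge\Gamma}m_j\,|a_j-\rho_{ij}a_i|.
\]
Let $\cP\subset\R\times\R^n$ consist of the points $\pm(a_i,b_i)$ for inner $i$, so that $|\cP|\le2k$. For a point $p=(a_p,b_p)=\pm(a_i,b_i)$, put $m_p=m_i$, $A_p=\pm A_i$ and $B_p=B_i$. We call $a_p$ the \emph{height} of $p$, and define
\[
\cA(a)=\sum_{p\in\cP:\ a_p>a}A_p .
\]

\begin{lemma}\label{lem:extrap}
Consider a $\Gamma$-gapped slice with $\sum_i|m_ia_i|\le M$, where $M\ge1$. Suppose that $|T'|\le\eta$ on $[1/2,1]$, where $e^{-\Gamma^2/16}\le\eta\le1$. If $a\in[-1,1]$ is at distance at least $\ell_0\in(0,1]$ from every height, then
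$|\cA(a)|\le M\,(k/\ell_0)^{O(k)}\eta^\kappa$.
\end{lemma}
\begin{proof}
Consider \eqref{eq:Tprime} for $\lambda\in[1/2,1]$. The terms with $i$ outer sum to $O(M\eta)$, because then $(1+a_i^2)g(\lambda a_i)=O(e^{-\Gamma^2/16})$. In the terms with $i$ inner and $|c_{ij}|\ge\Gamma$, replace $\Psi(\lambda c_{ij})$ by $\sgn(c_{ij})$ and $g(\lambda c_{ij})$ by $0$. This changes their sum by $O(M\eta)$, and turns it into
\[
H_0(\lambda)=\sum_{i\text{ inner}}g(\lambda a_i)\big(2A_ia_i+B_i(1-\lambda^2a_i^2)\big).
\]
Let $H_1(\lambda)$ be the sum of the remaining terms, in which $|a_i|,|c_{ij}|\le1/\Gamma$.

Both $H_0$ and $H_1$ are entire and are $O(M)$ on $|\lambda|\le2$. Their sum is $O(M\eta)$ on $[1/2,1]$, so by Fact~\ref{fact:two} it is $O(M\eta^\kappa)$ on the unit disk. Since $H_0$ is even and $H_1$ is odd, the same bound holds for $H_0$ alone. The coefficient of $\lambda^{2t}$ in $H_0$ is
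\[
\frac{(-1)^t}{\sqrt{2\pi}\,2^t\,t!}\sum_{i\text{ inner}}\big(2A_ia_i^{2t+1}+(2t+1)B_ia_i^{2t}\big),
\]
and by Cauchy's estimate it is $O(M\eta^\kappa)$. Hence every monomial $Q(u)=u^j$ with $j<4k$ satisfies
\begin{equation}\label{eq:jets}
\Big|\sum_{p\in\cP}\big(2A_pQ(a_p)+B_pQ'(a_p)\big)\Big|\le k^{O(k)}M\eta^\kappa .
\end{equation}
For even $j$ this holds because the terms of $p$ and $-p$ cancel.

List each height $a_p$ twice, obtaining at most $4k$ nodes $u_1,u_2,\dots$. Let $Q$ be the Hermite interpolant at these nodes of the function $\mathbf 1[u>a]$. Then $Q(a_p)=\mathbf 1[a_p>a]$ and $Q'(a_p)=0$. The coefficients of $Q$ in Newton's basis are the divided differences $\frac1{2\pi \mathrm i}\oint\prod_{l\le j}(u-u_l)^{-1}du$, taken around the rectangle $[a,2]\times[-1,1]$. Each is $O(\ell_0^{-4k})$. So the monomial coefficients of $Q$ have absolute sum $(2/\ell_0)^{O(k)}$. The lemma now follows from \eqref{eq:jets} by linearity.
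\end{proof}

\subsection{Positivity and Proof of the Key Technical Result}

We next show that $\cN$ must grow when $\cA$ is small.

\begin{lemma}\label{lem:growth}
Let $\Gamma\ge k^{C'}$ for a large enough absolute constant $C'$, and let $\ell_0\in(0,1]$. Consider a $\Gamma$-gapped slice with $|\cA(a)|\le\ell_0^2$ for every $a\in[-1,1]$ at distance at least $\ell_0$ from all heights. Then
\[
\cN(1/\Gamma)\le\Gamma^{-1/5}\cN(1)+O(k^2\ell_0).
\]
\end{lemma}

The proof uses three claims, all under the hypotheses of the lemma. Write $\nu=\cN(1)$. For $S\subseteq\cP$, let $m(S)=\sum_{p\in S}m_p$ and $\vec m(S)=\sum_{p\in S}m_pb_p$. Call $S$ \emph{$t$-isolated} if its distance from $\cP\setminus S$ is at least $t$. Let $\mout=\sum_{j\text{ outer}}m_j\,\sgn(a_j)b_j$.

\begin{claim}\label{clm:mass}
\emph{(a)} If $\phi:\cP\to[-L,L]$ is $L$-Lipschitz, then $|\sum_pm_p\phi(p)|=O(L\nu)$. In particular, if $S$ is $t$-isolated with $t\le3$, then $|m(S)|$ and $\|\vec m(S)\|$ are $O(\nu/t)$.

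\emph{(b)} We have $\|\mout\|=O(\nu)$, and $|\sum_{j\text{ outer}}m_jf(a_j,b_j/\Gamma)|=O(\nu/\Gamma)$ for all $f\in\cF$.
\end{claim}
\begin{proof}
The cone $|a|\le\|b\|/\Gamma$ contains the inner neurons. The two cones $\pm a\ge\Gamma\|b\|$ contain the outer neurons and the axis $\R(1,0)$. The three cones are separated by a constant angle. So a homogeneous function that is $L$-Lipschitz within each of them is $O(L)$-Lipschitz on their union, and Fact~\ref{fact:ext} extends it to the whole space.

For (a), use the homogeneous function that equals $\phi(p)+\phi(-p)$ at $p\in\cP$ and vanishes on the two outer cones. It is $O(L)$-Lipschitz on the lines through $\cP$, since $\|b_p\|=1$ and $|a_p|\le1$. The bounds for $S$ follow by taking $\phi=\mathbf 1_S$ and $\phi(p)=\mathbf 1_S(p)\,b_p\cdot u$ for unit vectors $u$.

For (b), use functions that vanish on the inner cone. On the outer cones, take $\sgn(a)\,b\cdot u$, which is $1$-Lipschitz on each, and $f(a,b/\Gamma)=|a|f(1,b/(\Gamma a))$, which is $O(1/\Gamma)$-Lipschitz on each.
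\end{proof}

Call a pair of distinct points $p,q\in\cP$ \emph{vertical}, written $p\sim q$, if $|a_p-a_q|\ge\|b_p-b_q\|$. Otherwise call it \emph{horizontal}.

\begin{claim}\label{clm:pairs}
Vertical pairs satisfy $\|b_p-b_q\|\le\frac3\Gamma|a_p-a_q|$, and horizontal pairs satisfy $|a_p-a_q|\le\frac3\Gamma\|b_p-b_q\|$. If $a$ is not a height, and $\cP^+,\cP^-$ are the sets of points above and below $a$, then
\begin{equation}\label{eq:cut}
\cA(a)=\vec m(\cP^+)\cdot\mout-\sum_{p\in\cP^+,\ q\in\cP^-,\ p\sim q}m_pm_q\,b_p\cdot b_q .
\end{equation}
\end{claim}
\begin{proof}
Let $\rho=b_p\cdot b_q$. If $\rho\le0$, then $\|b_p-b_q\|\ge\sqrt2$ and $|a_p-a_q|\le2/\Gamma$, so the pair is horizontal with the stated bound. Suppose $\rho>0$, and let $s=\sqrt{1-\rho^2}$. Then $s\le\|b_p-b_q\|\le\sqrt2s$. The number $c=(a_q-\rho a_p)/s$ equals $\pm c_{ij}$ for the underlying neurons, and it is within $1/\Gamma$ of $(a_q-a_p)/s$. If $|c|\le1/\Gamma$, the pair is horizontal with the stated bound. If $|c|\ge\Gamma$, it is vertical with the stated bound, and $\sgn(c)=\sgn(a_q-a_p)$.

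Thus, if $i,j$ are inner and $|c_{ij}|\ge\Gamma$, exactly one of the points $\pm(a_j,b_j)$ forms a vertical pair with $(a_i,b_i)$. The product $\rho_{ij}\,\sgn(c_{ij})$ does not change when $(a_j,b_j)$ is negated. If $i$ is inner and $j$ is outer, then $|c_{ij}|\ge\Gamma$ and $\sgn(c_{ij})=\sgn(a_j)$. Therefore
\[
A_p=m_p\,b_p\cdot\mout+\sum_{q\sim p}m_pm_q\,(b_p\cdot b_q)\,\sgn(a_q-a_p).
\]
Summing over $p\in\cP^+$, the pairs inside $\cP^+$ cancel by antisymmetry.
\end{proof}

The first bound in Claim~\ref{clm:pairs} shows that vertical pairs are stable:
\begin{equation}\label{eq:stable}
p\sim q\quad\text{and}\quad\|p'-p\|\le|a_p-a_q|/3\quad\Longrightarrow\quad p'\sim q .
\end{equation}

Now fix a level $a$ lying between two heights, such that $\ell=\min_p|a_p-a|$ is at least $\ell_0$. Note that $\ell\le1/\Gamma$. Put $t=\sqrt\Gamma\,\ell/(10k)$, so that $\ell\le t\le1$. Choose $L\in[\sqrt\Gamma\ell,2\sqrt\Gamma\ell]$ at distance at least $t$ from all the numbers $|a_p-a|$. Call $p$ \emph{near} if $|a_p-a|<L$ and \emph{far} otherwise. The vertical pairs between near points of $\cP^+$ and near points of $\cP^-$ form a bipartite graph. Its connected components with at least one edge are called \emph{columns}.

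\begin{claim}\label{clm:column}
Every column $\cC$ is $t$-isolated, satisfies $\|b_p-b_q\|\le\ell$ for all $p,q\in\cC$, and has
\[
\ell\,|m(\cC\cap\cP^+)|\le\ell_0+O(k\nu\,\Gamma^{-1/4}).
\]
\end{claim}
\begin{proof}
Let $p\in\cP^+$ and $q\in\cP^-$ be near. By Claim~\ref{clm:pairs}, $\|b_p-b_q\|$ is at most $12\ell/\sqrt\Gamma$ if $p\sim q$, and at least $2\Gamma\ell/3$ otherwise. So the vectors $b_p$ in a column are within $24k\ell/\sqrt\Gamma\le\ell$ of one another, and each column is a complete bipartite graph. A near point outside $\cC$ is at distance at least $2\Gamma\ell/3-\ell\ge t$ from $\cC$. A far point is at distance at least $t$ by the choice of $L$. Hence $\cC$ is $t$-isolated and $\cC^+=\cC\cap\cP^+$ is $\ell$-isolated.

We estimate the terms of \eqref{eq:cut} with Claim~\ref{clm:mass}. The first term is $O(\nu^2/\ell)$. The pairs in a column $\cC$ contribute
\[
-\vec m(\cC^+)\cdot\big(\vec m(\cC)-\vec m(\cC^+)\big)=\|\vec m(\cC^+)\|^2+O\big(\nu^2/(\ell t)\big).
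\]
Next consider the pairs with $p$ far. For $q\in\cP^-$, let $S_q$ be the set of far points $p\in\cP^+$ with $p\sim q$. By \eqref{eq:stable} and $L\ge3t$, the set $S_q$ is $t$-isolated. Partition $\cP^-$ according to the value of $S_q$. Again by \eqref{eq:stable}, each part is $\ell$-isolated. A part $S$ on which $S_q=S'$ contributes $-\vec m(S)\cdot\vec m(S')=O(\nu^2/(\ell t))$, and there are at most $2k$ parts. The pairs with $p$ near and $q$ far are treated in the same way, by partitioning the near points of $\cP^+$. Altogether,
\[
\sum_{\cC}\|\vec m(\cC^+)\|^2\le|\cA(a)|+O\big(k\nu^2/(\ell t)\big)\le\ell_0^2+O\big(k^2\nu^2\,\Gamma^{-1/2}\ell^{-2}\big).
\]
Finally, fix $q\in\cC$. The function $\mathbf 1_{\cC^+}(p)(1-b_p\cdot b_q)$ takes values in $[0,\ell^2]$ and is $1$-Lipschitz. Therefore $|m(\cC^+)|\le\|\vec m(\cC^+)\|+O(\nu)$. Multiplying by $\ell\le1/\Gamma$ proves the claim.
\end{proof}

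\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $f\in\cF$ and $\phi(p)=f(a_p,b_p/\Gamma)$. By Claim~\ref{clm:mass}(b), it is enough to bound $\sum_{p\in\cP}m_p\phi(p)$, and we may assume that $\cP$ is nonempty. Take a Euclidean minimum spanning tree of $\cP$ with root $o$. For a tree edge $pq$ with parent $q$, let $S_{pq}$ be the subtree rooted at $p$. By minimality, $S_{pq}$ is $\|p-q\|$-isolated. Summation by parts gives
\[
\sum_pm_p\phi(p)=m(\cP)\phi(o)+\sum_{pq}m(S_{pq})\big(\phi(p)-\phi(q)\big).
\]
The first term is $O(\nu/\Gamma)$. A horizontal edge has $|\phi(p)-\phi(q)|\le4\|p-q\|/\Gamma$, so it too contributes $O(\nu/\Gamma)$. A vertical edge of length at most $5k\ell_0$ contributes $O(k\ell_0)$.

Let $pq$ be a longer vertical edge. Since $|m(\cP)|\,\|p-q\|=O(\nu/\Gamma)$, we may bound the mass on either side of this edge. Name its endpoints so that $a_p>a_q$, and let $S$ be the side containing $p$. Let $a$ be the midpoint of the largest gap between consecutive heights in $[a_q,a_p]$. At this level, $\ell\ge\|p-q\|/(5k)\ge\ell_0$. So $p$ and $q$ are near, and they lie in a column $\cC$.

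No other tree edge $p'q'$ joins $p'\in\cC\cap\cP^+$ to $q'\in\cC\cap\cP^-$. To see this, let $D=\max\{\|p-q\|,\|p'-q'\|\}$. Then $|a_p-a_{p'}|\le D-2\ell$, so $\|p-p'\|<D$, and likewise $\|q-q'\|<D$. Deleting the longer of the two tree edges separates $p$ from $p'$ or $q$ from $q'$. This is impossible, as the two resulting sides are at distance $D$.

It follows that $\psi=\mathbf 1_S-\mathbf 1_{\cC\cap\cP^+}$ is constant along every tree edge of length less than $t$. Two points at distance less than $t$ are joined in the tree by a path of such edges. So $\psi$ is $(2/t)$-Lipschitz, and Claims~\ref{clm:mass} and~\ref{clm:column} give
\[
\|p-q\|\,|m(S)|\le5k\ell\,\big(|m(\cC\cap\cP^+)|+O(\nu/t)\big)=O\big(k\ell_0+k^2\nu\,\Gamma^{-1/4}\big).
\]
There are fewer than $2k$ edges. Hence $\cN(1/\Gamma)=O(k^2\ell_0+k^3\nu\,\Gamma^{-1/4})$, which proves the lemma when $C'$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
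We first bound $\cN$ at a large scale. Euler's identity gives $T(0)=2\|G_0\|_2^2$. We have $|G_\lambda-G_0|\le\lambda/\eps$, and $G_\lambda$ depends on at most $k$ directions. Hence $|T(\lambda)-T(0)|=O(\sqrt k\,\lambda/\eps)$ for $\lambda\le\eps$. Taking $\lambda=\eps^C$ gives $\|G_0\|_2^2\le\eps^{C-2}$. For large $C$, Lemma~\ref{lem:norm} then gives $\cN(\eps^{-20})\le2/\eps$.

Let $\Gamma=\eps^{-1/k^2}\ge k^C$. For $j\in[20k^2]$, consider the slice with offsets $a_i/\Gamma^j$. Its radial moment is $T(\lambda/\Gamma^j)$, and its norm is $R\mapsto\Gamma^{-j}\cN(\Gamma^jR)$. Each of the $k^2$ numbers $|a_i|$, $|c_{il}|$ prevents this slice from being $\Gamma$-gapped for at most two values of $j$. So at least $18k^2$ values of $j$ give a $\Gamma$-gapped slice.

For each such $j$, apply Lemma~\ref{lem:extrap} with $M=1/\eps$, $\ell_0=\eps^{23}$ and $\eta=\eps^{Ck}=\Gamma^{-Ck^3}$. When $C$ is large, we have $\eta\ge e^{-\Gamma^2/16}$, and the resulting bound $\eps^{\kappa Ck-O(k)}$ is at most $\ell_0^2$. Since $\Gamma^j\le\eps^{-20}$, Lemma~\ref{lem:growth} gives
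\[
\cN(\Gamma^{j-1})\le\Gamma^{-1/5}\cN(\Gamma^j)+O(k^2\eps^3).
\]
For the other values of $j$ we use monotonicity. Chaining these inequalities,
\[
\Var[G_1]^{1/2}\le\cN(1)\le\eps^{18/5}\cN(\eps^{-20})+O(k^4\eps^3)\le\eps.\qedhere
\]
\end{proof}

\section{Algorithm and Analysis: Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

Let $C$ be the constant of Proposition~\ref{prop:key}. We assume that $\eps\le k^{-C_0k^2}$, where $C_0$ is large compared with $C$, and we achieve error $5\eps$. The general case follows by decreasing $\eps$, which accounts for the factor $k^{O(k^3)}$. Set
\[
D=2Ck,\qquad\eta=\eps^D,\qquad h=\eps^{C+5}.
\]
Given a subspace $W\cong\R^r$, write $x=(z,y)$ with $z\in W$ and $y\in W^\perp$. The \emph{grid of $W$} consists of the cubes $K$ of the lattice $h\Z^r$ that meet $\{\|z\|_\infty\le4\sqrt{\ln(1/\eps)}\}$. Let $\phi_K(z)=\mathbf 1_K(z)/(h^r\prod_lg(z_l))$, so that $\E[\phi_K(z)f(z)]$ is the Lebesgue average of $f$ over $K$. For $r=0$ there is a single cube, with $\phi_K=1$.

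\bigskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Learn-From-Squared-Labels}
\begin{enumerate}
\item Set $W=\{0\}$.
\item Repeat at most $2k$ times, with fresh samples:
\begin{enumerate}
\item For each cube $K$ in the grid of $W$, compute an empirical estimate $\hat M_K$ of the matrix $M_K=\E[Y^2\phi_K(z)(yy^\top-I)]$ on $W^\perp$, with $\|\hat M_K-M_K\|\le\eta^4$.
\item If some $\hat M_K$ has an eigenvalue of absolute value at least $\eta$, add one corresponding unit eigenvector to $W$. Otherwise go to Step 3.
\end{enumerate}
\item Compute an estimate $\hat\mu$ of the vector $\E[Yy]$, and an estimate $\hat F_K$ of $\E[Y\phi_K(z)]$ for each cube $K$, all with error at most $\eps$.
\item Return $\tilde F(x)=\hat\mu\cdot y+\sum_K\hat F_K\mathbf 1_K(z)$.
\end{enumerate}
\end{minipage}}
\bigskip

We begin with the complexity. Since $r\le2k$, the grid has $\eps^{-O(k)}$ cubes and $\phi_K\le\eps^{-O(k)}$. We have $\|F\|_8=O(1)$, and $\xi$ is independent of $X$. So every scalar being averaged has second moment at most $B=(1+\sigma)^4\eps^{-O(k)}$. Apply Markov's inequality to the squared Frobenius or Euclidean errors, and take a union bound. This shows that $d^2(1+\sigma)^4\eps^{-O(k)}$ samples make all estimates accurate with probability $9/10$. The running time is polynomial in this number.

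For the SQ implementation, it suffices to estimate each scalar mean within $\delta=\eta^4/d$. Clipping the variable at $\pm2B/\delta$ changes its mean by at most $\delta/2$. So one query of tolerance $\delta^2/(4B)$ is enough.

From now on, assume that all estimates are accurate. Let $V$ be the span of the $v_i$. The next lemma does not require $W$ to stay close to $V$, so errors do not compound from round to round.

\begin{lemma}\label{lem:rounds}
Every $M_K$ has rank at most $k$, and fewer than $2k$ vectors are added to $W$.
\end{lemma}
\begin{proof}
Since $\E[Y^2\mid X]=F(X)^2+\E[\xi^2]$, we may replace $Y$ by $F(X)$ in $M_K$. For a unit vector $u\in W^\perp$, integration by parts gives
\[
M_Ku=\E[\phi_K(z)(u\cdot y)\nabla_y(F^2)]=\mathrm{Proj}_{W^\perp}(v),\qquad v=2\,\E[\phi_K(z)(u\cdot y)F\,\nabla F]\in V.
\]
This bounds the rank. Moreover $\|v\|\le2\max_{z\in K}(1+\|z\|)\le1/\eps$.

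Suppose that $2k$ vectors $u_1,\dots,u_{2k}$ are added. They are orthonormal. Dividing the display by the eigenvalue in round $j$ gives a vector $v^{(j)}\in V$ of norm at most $\eta^{-2}$, such that $|v^{(j)}\cdot u_l-\mathbf 1[l=j]|\le\eta^3$ for all $l\ge j$. The matrix $(v^{(j)}\cdot u_l)_{j,l}$ has rank at most $k$. It is entrywise within $\eta^3$ of a triangular matrix with unit diagonal and entries bounded by $\eta^{-2}$. All singular values of the latter matrix are at most $2k\eta^{-2}$, and $k$ of them are at most $2k\eta^3$. Its determinant is then at most $(4k^2\eta)^k<1$, a contradiction.
\end{proof}

So the loop ends at a subspace $W$ for which $|\tr M_K|\le2k\eta$ for every cube $K$. Write $F(x)=\Fe(x)+\mu\cdot x$, where $\Fe(x)=\frac12\sum_iw_i|v_i\cdot x|$ and $\mu=\frac12\sum_iw_iv_i$. Let $\mu_\perp=\mathrm{Proj}_{W^\perp}(\mu)=\E[Yy]$.

\begin{proposition}\label{prop:stop}
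If $\dim W\le 2k$ and $|\tr M_K|<3k\eta$ for all cubes $K$ in the grid of $W$, then $\E_z\Var_y[\Fe(z,y)]\le2\eps^2$.
\end{proposition}
\begin{proof}
Write $v_i=(v_i',v_i'')\in W\times W^\perp$. Appending two unused coordinates to $y$ changes neither the traces nor the variance, and both are continuous in the $v_i$. So we may assume that the $v_i''$ are nonzero and pairwise non-parallel. Each $z$ then defines a slice with $G_\lambda(y)=\Fe(\lambda z,y)$, namely
\[
m_i=w_i\|v_i''\|/2,\qquad b_i=v_i''/\|v_i''\|,\qquad a_i=-v_i'\cdot z/\|v_i''\|.
\]
It satisfies $\sum_i|m_ia_i|\le\|z\|$. The $a_i$ and $c_{ij}$ are $k^2$ linear forms in $z$. With $n=\dim W^\perp$, define
\[
\cT(z)=\E_y[\Fe(z,y)^2(\|y\|^2-n)]+2\|\mu_\perp\|^2 .
\]
Since $\frac12(F(x)^2+F(-x)^2)=\Fe(x)^2+(\mu\cdot x)^2$, the average of $\cT$ over $K$ is $\frac12(\tr M_K+\tr M_{-K})$. This is less than $3k\eta$ in absolute value. We will turn these bounds on averages into pointwise bounds.

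Call $z$ \emph{typical} if $\|z\|_\infty\le3\sqrt{\ln(1/\eps)}$ and each of the $k^2$ linear forms $\Lambda$ satisfies $|\Lambda(z)|\ge\eps^3\|\Lambda\|$. A Gaussian $z$ is typical with probability at least $1-\eps^2$. Fix a typical $z$ and $\lambda\in[\eps^C,1]$, and put $z_0=\lambda z$ and $\varrho=\eps^{C+3}/3$.

On the complex ball of radius $\varrho$ about $z_0$, each form $\Lambda$ stays within $|\Lambda(z_0)|/3$ of $\Lambda(z_0)$, so \eqref{eq:sector} applies to it. In particular, $\|\nabla a_i\|\,|g(a_i)|=O(1/\varrho)$ there. By Lemma~\ref{lem:formula}, each $S_{ij}$ extends holomorphically to this ball with gradient $O(1/\varrho)$, and so is $O(1)$ on it. By \eqref{eq:T}, $\cT$ is holomorphic on the ball with $|\cT|=O(1+\|z\|)\le1/\eps$.

Let $P$ be the degree-$D$ Taylor polynomial of $\cT$ at $z_0$. Cauchy's estimates on complex lines give $|\cT-P|\le2\eta$ within distance $\eps\varrho$ of $z_0$. Take a block of $(D+1)^r$ grid cubes that contains $z_0$ and has side $(D+1)h$. Its diameter is at most $\eps\varrho$, so $P$ has average $O(k\eta)$ on each of its cubes.

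Suppose a univariate polynomial of degree at most $D$ has averages bounded by $1$ on $[j,j+1]$ for $0\le j\le D$. Lagrange interpolation of its antiderivative bounds the polynomial and its derivative by $D^{O(D)}$ on $[0,D+1]$. Applying this to one coordinate at a time gives
\[
|\cT(z_0)|+\|\nabla\cT(z_0)\|=|P(z_0)|+\|\nabla P(z_0)\|\le D^{O(Dk)}\,\eta/h\le\eta/(\eps h)\le\eps^{Ck+1}.
\]
The slice at $z$ has $T(\lambda)\le\cT(z_0)$ and $T'(\lambda)=z\cdot\nabla\cT(z_0)$, with $\|z\|\le1/\eps$. So Proposition~\ref{prop:key} gives $\Var_y[\Fe(z,y)]\le\eps^2$ for typical $z$. For every $z$ the variance is at most $1$, because $\Fe$ is $1$-Lipschitz.
\end{proof}

It remains to bound the error of the hypothesis. Let $\bar F(z)=\E_y[F(z,y)]$. Proposition~\ref{prop:stop} says that $\|F-\mu_\perp\cdot y-\bar F(z)\|_2\le\sqrt2\,\eps$. Replacing $\mu_\perp$ by $\hat\mu$ costs at most $\eps$. Since $\bar F$ is $1$-Lipschitz, it is within $\eps+\sqrt{2k}\,h$ of $\hat F_K$ on $K$. The complement of the grid has probability at most $4k\eps^8$ and $\|\bar F\|_4=O(1)$, so this region costs at most $\eps$. The total is less than $5\eps$, which proves Theorem~\ref{thm:alg}.\qed

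\section{SQ Lower Bound: Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

In this section, $N=4n_1+1$, $J=n_2$ and $Q=n_3$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on these three numbers.

\subsection{A Network That Is Almost Scale-Invariant}

\begin{proposition}\label{prop:gadget}
There are a bounded, odd, nonzero function $G(y)=\sum_im_i|b_i\cdot y-a_i|$ on $\R^2$ with at most $2NQ(6J+2)$ terms, and a bounded random variable $\zeta$, with the following property. For all $1\le q\le2Q$ and $\lambda>0$, the projection of $y\mapsto G(y/\lambda)^q-\E[\zeta^q]$ onto the polynomials of degree less than $N$ has $L_2$ norm $O(\lambda^{J+1})$.
\end{proposition}

\begin{proof}
For $j\in[Q]$, let $\beta_{2j-1}=\pi j/(2NQ)$ and $\beta_{2j}=\beta_{2j-1}+\delta$, where $\delta>0$ is small and will be fixed below. For $l\in[2Q]$ and $t\in\Z_N$, let $b_{l,t}$ be the unit vector at angle $\beta_l+2\pi t/N$. Since $N$ is odd, no two of these vectors are parallel.

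Let $\chi$ be the odd function equal to $\max\{0,1-|s-2|\}$ for $s\ge0$. For $\omega\in(0,1]$, let $\mathrm{ramp}_\omega(s)$ be $s/\omega$ clipped to $[-1,1]$, and let $\mathrm{ramp}_0=\sgn$. For $\theta\in\R^{2Q\times J}$ define
\[
G_{\omega,\theta}(y)=\sum_{l,t}\phi_l(b_{l,t}\cdot y),\qquad\phi_l(s)=\mathrm{ramp}_\omega(s)+\sum_{j=1}^J\theta_{lj}\,\chi(s/j).
\]
These functions are bounded, odd, and invariant under rotation by $2\pi/N$. If $\omega>0$, then $\phi_l$ is continuous and piecewise linear with at most $6J+2$ breakpoints. Being bounded and odd, it is a linear combination of the functions $|s-a|$ over its breakpoints $a$. So $G_{\omega,\theta}$ has the required form.

The function $G_*=G_{0,0}$ depends only on the angle of $y$. Let $\zeta$ have the law of $G_*(y)$. For fixed $\omega$ and $\theta$, we have $G_{\omega,\theta}(y/\lambda)\to G_*(y)$ almost everywhere as $\lambda\to0$. In particular $G_{\omega,\theta}$ is nonzero.

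\begin{claim}\label{clm:series}
For $\lambda>0$, we have $\E[G_{\omega,\theta}(y/\lambda)^q]=\E[\zeta^q]+\sum_{n\ge0}c_{q,n}(\omega,\theta)\lambda^{n+1}$, where the series converges everywhere. Each $c_{q,n}$ is a polynomial in $\theta$ whose coefficients are continuous in $\omega\in[0,1]$.
\end{claim}
\begin{proof}
Write $\phi_l=\sgn+\psi_l$, where $\psi_l$ is bounded and supported in $[-3J,3J]$. Expand the $q$-th power of $G_*+\sum_{l,t}\psi_l(b_{l,t}\cdot y)$. The term $G_*^q$ contributes $\E[\zeta^q]$. A term that involves a single vector $b=b_{l,t}$ contributes a multiple of
\[
\lambda\int\psi_l(s)^j\,H(\lambda s)\,ds,\qquad H(s)=g(s)\,\E[G_*(y)^{q-j}\mid b\cdot y=s].
\]
On the line $b\cdot y=s$, the function $G_*$ is a step function with jumps at positions proportional to $s$. So on each half-line, $H$ is a linear combination of the entire functions $g(s)$ and $g(s)\Psi(us)$, $u\in\R$. A term that involves two different vectors is a bounded function $f$ of compact support, and contributes $\frac{\lambda^2}{2\pi}\int f(y)e^{-\lambda^2\|y\|^2/2}dy$. In both cases we may expand in $\lambda$ under the integral. Continuity in $\omega$ follows by dominated convergence.
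\end{proof}

Let $\Phi(\omega,\theta)\in\R^{QJ}$ list the $c_{q,n}$ with $q\in\{2,4,\dots,2Q\}$ and $0\le n<J$. Then $\Phi(0,0)=0$.

\begin{claim}\label{clm:onto}
If $\delta$ is small enough, then $\partial_\theta\Phi(0,0)$ is surjective.
\end{claim}
\begin{proof}
Let $P$ be an odd polynomial of degree less than $2Q$. On the two rays of the line $b_{l,t}\cdot y=0$, the other signs in $G_*$ sum to $\pm h_l$, where $h_l=2Q+1-2l$. Indeed, the vectors $b_{l',t}$ with $l'\ne l$ contribute $\pm\sgn(l'-l)$, and for each $l'$ the vectors $b_{l',t'}$ with $t'\ne t$ contribute zero in total. So $P(G_*)$ jumps by $\Delta_l=P(h_l+1)-P(h_l-1)$ across either ray, in the direction $b_{l,t}$. Consequently
\[
P(G_*(y))=\frac12\sum_{l,t}\Delta_l\,\sgn(b_{l,t}\cdot y)\quad\text{almost everywhere},
\]
since both sides are odd, are constant on sectors, and have the same jumps. For $s>0$, the function $H_{l,P}(s)=2g(s)\,\E[P(G_*(y))\mid b_{l,0}\cdot y=s]$ is therefore given by the entire function
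\[
H_{l,P}(s)=g(s)\Big(\Delta_l+\sum_{(l',t)\ne(l,0)}\Delta_{l'}\,\Psi\Big(\frac{s\cos\vartheta}{|\sin\vartheta|}\Big)\Big),\qquad\vartheta=\beta_{l'}-\beta_l+\frac{2\pi t}N .
\]

We show that, for each $n<J$, if $H_{l,P}^{(n)}(0)=0$ for all $l$ then $P=0$. For even $n$, this derivative is $g^{(n)}(0)\Delta_l$, and $g^{(n)}(0)\ne0$. For odd $n$, the $n$-th derivative of $g(s)\Psi(us)$ at $0$ is a polynomial in $u$ of degree exactly $n$. Consider the matrix that maps $(\Delta_l)_l$ to $(H^{(n)}_{l,P}(0))_l$. As $\delta\to0$, its entries in positions $(2j-1,2j)$ and $(2j,2j-1)$ tend to infinity in absolute value, while all other entries stay bounded. We fix $\delta$ so that this matrix is invertible for every odd $n<J$. In either case all $\Delta_l$ vanish. Then $P$ takes the same value at $2Q+1$ points, so it is constant, and being odd it is zero.

Suppose now that $\sum_{q,n}x_{q,n}\,\partial_\theta c_{q,n}(0,0)=0$, and put $P_n(u)=\sum_qx_{q,n}\,q\,u^{q-1}$. For even $q$ and $P(u)=qu^{q-1}$, rotational symmetry and oddness give
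\[
\frac{\partial}{\partial\theta_{lj}}\E[G_{0,\theta}(y/\lambda)^q]\Big|_{\theta=0}=N\lambda\int_0^\infty\chi(s/j)\,H_{l,P}(\lambda s)\,ds .
\]
Extracting coefficients, we find that for all $l$ and all $j\in[J]$,
\[
\sum_{n=0}^{J-1}j^{n+1}\,\frac{H_{l,P_n}^{(n)}(0)}{n!}\int_0^\infty\chi(s)s^n\,ds=0 .
\]
The integrals are positive and the matrix $(j^{n+1})_{j,n}$ is invertible. So $H^{(n)}_{l,P_n}(0)=0$ for all $l$ and $n$. Hence every $P_n$ is zero, and so is every $x_{q,n}$.
\end{proof}

Both $\Phi$ and $\partial_\theta\Phi$ are continuous in $(\omega,\theta)$. By Claim~\ref{clm:onto} and the implicit function theorem, there are $\omega>0$ and $\theta$ with $\Phi(\omega,\theta)=0$. Let $G=G_{\omega,\theta}$ and $f_\lambda(y)=G(y/\lambda)^q-\E[\zeta^q]$. The function $\lambda\mapsto\E[f_\lambda]$ is a power series with no terms of degree at most $J$. For odd $q$ this holds because it vanishes identically.

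The projection of $f_\lambda$ onto polynomials of degree less than $N$ is invariant under rotation by $2\pi/N$. Such a polynomial is radial, since all of its angular frequencies are less than $N$. Differentiating the density of $y/\lambda$ shows that
\[
(\lambda\partial_\lambda)^j\,\E[f_\lambda]=\E\big[f_\lambda(y)\,p_j(\|y\|^2)\big]
\]
for a fixed polynomial $p_j$ of degree exactly $j$. The left side is $O(\lambda^{J+1})$ for $\lambda\le1$ and $j<N/2$, and these $p_j(\|y\|^2)$ span the radial polynomials of degree less than $N$. This proves the proposition for $\lambda\le1$. For $\lambda>1$ it holds because $f_\lambda$ is bounded.
\end{proof}

\subsection{Hiding the Plane}

Write $x=(z,x')\in\R\times\R^{d-1}$. For a $2\times(d-1)$ matrix $U$ with orthonormal rows and for $\gamma\in(0,1]$, let
\[
F_U(x)=c_0\sum_im_i\,|b_i\cdot Ux'-a_i\gamma z|=c_0\,\gamma z\,G\Big(\frac{Ux'}{\gamma|z|}\Big).
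\]
The second equality uses that $G$ is odd. Each absolute value is a sum of two ReLUs. So if $c_0=c_0(N,J,Q)>0$ is small, then $F_U$ has the form \eqref{eq:net}, with at most $4NQ(6J+2)\le160\,n_1n_2n_3$ neurons.

The ratio $\|F_U\|_2/\gamma$ does not depend on $U$ or $d$. It is positive and continuous on $(0,1]$, and has a positive limit at $0$. Let $c_1>0$ be its infimum and set $\gamma=2\eps/c_1$. We may assume that $\gamma\le\min\{1,\sigma\}$ and that $d$ exceeds a large constant, since otherwise the claimed bound is at most $1$ for small enough $c$. Then $\|F_U\|_2\ge2\eps$.

Let $\mathcal D_U$ be the law of $(X,F_U(X)+\sigma Z)$. Let $\mathcal D_0$ be the law of $(X,c_0\gamma z\zeta+\sigma Z)$, with $X$, $\zeta$ and $Z$ independent.

\begin{lemma}\label{lem:query}
For every query $\varphi$ and uniformly random $U$,
\[
\E_U\big|\E_{\mathcal D_U}[\varphi]-\E_{\mathcal D_0}[\varphi]\big|=O(\delta_*),\qquad\delta_*=d^{-N/4}+\gamma^{J+1}+(\gamma/\sigma)^{2Q+1}.
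\]
\end{lemma}
\begin{proof}
The $q$-th derivative of $u\mapsto\E_Z[\varphi(x,\sigma u+\sigma Z)]$ is bounded by $\int|g^{(q)}|\le\sqrt{q!}$. So this function equals $\sum_{q=0}^{2Q}\varphi_q(x)u^q+O(|u|^{2Q+1})$, with $|\varphi_q|\le1$. Up to an error $O((\gamma/\sigma)^{2Q+1})$, the difference of expectations is therefore
\[
\sum_{q=1}^{2Q}\E_z\Big[\Big(\frac{c_0\gamma z}{\sigma}\Big)^q\ \E_{x'}\Big[\varphi_q(z,x')\Big(G\Big(\frac{Ux'}{\gamma|z|}\Big)^q-\E[\zeta^q]\Big)\Big]\Big].
\]
Fix $z$, and split the last factor into its part of degree less than $N$ and the remainder. By Proposition~\ref{prop:gadget}, the first part contributes $O((\gamma|z|)^{J+1})$ to the inner expectation. By Fact~\ref{fact:hidden}, the absolute contribution of the remainder has mean $O(d^{-N/4})$ over $U$. Integrate over $z$ and use $\gamma\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
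Consider a learner that makes $M$ queries of tolerance $\tau$, and choose $U$ at random. The oracle answers $\E_{\mathcal D_0}[\varphi]$ whenever this is a valid answer. Fix the learner's randomness. If every answer is of this form, then the queries and the output $H$ do not depend on $U$. By Lemma~\ref{lem:query} and Markov's inequality, the actual run differs from this one with probability $O(M\delta_*/\tau)$.

If $\|H-F_U\|_2\le\eps\le\|F_U\|_2/2$, then $H\ne0$ and $\langle H,F_U\rangle\ge\|H\|_2\|F_U\|_2/2$. For each $z$, the function $F_U(z,\cdot)$ has mean zero. So Fact~\ref{fact:hidden} and Cauchy--Schwarz give $\E_U|\langle H,F_U\rangle|=O(d^{-1/4})\|H\|_2\|F_U\|_2$. Thus $H$ is accurate with probability $O(d^{-1/4})\le1/3$. Success with probability $2/3$ then requires $M/\tau=\Omega(1/\delta_*)$, which implies the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
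For the first part, suppose that $k\ge160\cdot64\,\alpha_1\alpha_2\alpha_3$, and take $n_i=4\alpha_i$. Let $d=\lceil t^{1/n_1}\rceil$, $\eps=t^{-1/n_2}$ and $\sigma=t^{1/n_3}$. The learner has cost $O_k(t^{3/4})$, while Theorem~\ref{thm:lb} requires $\Omega(t)$. This is a contradiction as $t\to\infty$. For the second part, keep $n_1,n_2,d,\eps$ as above and take $n_3=2n_2$. Then $(\sigma/\eps)^{n_3}\ge t$ whenever $\sigma\ge\sqrt\eps$, and the same argument gives $k<160\cdot128\,\alpha_1\alpha_2^2$.
\end{proof}

\section{Conclusions}

With independent label noise, width-$k$ ReLU networks can be learned with complexity $k^{O(k^3)}\poly(d,1+\sigma)\,\eps^{-O(k)}$. Among SQ algorithms that are polynomial of fixed degree in $d$ and $\sigma$, the exponent of $1/\eps$ is optimal up to a constant factor. We have matched the constraint $\alpha_1\alpha_2\alpha_3=\Omega(k)$ only when $\alpha_1$ and $\alpha_3$ are constant. We do not know whether its balanced points are attainable, for instance whether complexity $f(k)\,\poly(1+\sigma)\,(d/\eps)^{O(\sqrt k)}$ is possible. When $\sigma=1$ and the exponent of $d$ is fixed, our bounds place the exponent of $1/\eps$ between $\Omega(\sqrt k)$ and $O(k)$. It would also be useful to reduce the factor $k^{O(k^3)}$ to $k^{O(k)}$.

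\end{document}
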